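\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Backward Errors of Krylov Subspace Approximations\\ to the Matrix Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be Hermitian, let $f_m$ be the $m$th Lanczos approximation to $e^{-\tau A}v$, and let $\rho$ be the norm of the generalized residual divided by $\norm{f_m}$. We prove that this common stopping quantity bounds a backward error in $A$. If $\tau\rho\le1/4$, then $f_m=e^{-\tau(A+\Delta)}v$ holds exactly for a rank-one, generally non-Hermitian, matrix $\Delta$ with $\norm{\Delta}\le\rho/(1-\tau\rho)$. No information on the spectrum of $A$ is needed, and no bound smaller than $\rho$ follows from the Lanczos coefficients. This is a counterpart of the Rigal--Gaches theorem for linear systems. The upper bound also holds for the $\varphi$-functions of exponential integrators. Two further results require stronger, computable smallness conditions. First, for the exponential, $\Delta$ can be taken Hermitian of rank two, with norm at most a computable multiple of $\rho$. Second, for the floating-point Lanczos process without reorthogonalization, the backward error is essentially at most $\rho$ plus a rounding term, provided that the approximation is evaluated exactly from the computed decomposition. Conditional bounds are also given for Krylov-like approximations and for trigonometric functions.
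\end{abstract}

\section{Introduction}

The action $f(A)v$ of a function of a large matrix $A\in\mathbb{C}^{N\times N}$ on a vector is needed in time integration, network analysis, statistics and other areas; see the survey \cite{survey}. Among the most frequent cases are $f(z)=e^{-\tau z}$ with $\tau>0$ and the related $\varphi$-functions. For $A$ Hermitian and $\norm{v}=1$, the standard method computes the Lanczos decomposition
\begin{equation}\label{lanczos}
AV_m=V_mT_m+\beta_mv_{m+1}e_m^T,\qquad V_me_1=v,
\end{equation}
and returns $f_m=V_mf(T_m)e_1$.

The a priori convergence of $f_m$ is well studied \cite{HL,ChenPersson}, but a computation has to be stopped by an a posteriori criterion. Saad \cite{Saad} proposed two quantities for this purpose. One is the first term of an expansion of the error. The other is
\begin{equation}\label{rho}
\xi_1=\beta_m\abs{e_m^Tf(T_m)e_1},\qquad\text{with relative form}\qquad \rho=\frac{\xi_1}{\norm{f(T_m)e_1}},
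\end{equation}
and was later interpreted as the norm of a generalized residual \cite{HLS}. Jia and Lv \cite{JiaLv} extended the expansion to general $f$ and tested the relative forms of both estimates. For the exponential they bounded the error by $\gamma_1\tau\xi_1$, where $\gamma_1$ grows exponentially with the spread of the spectrum. They observed that $\rho$ behaves well even for enormous $\gamma_1$, and conjectured that a better factor exists. Other rigorous bounds are given in \cite{DGK,Ye,BGH,JAK,Jawecki}. All of them concern the forward error and use a lower bound for the spectrum of $A$. Some information of this kind is indispensable, because the Lanczos coefficients alone are compatible with an arbitrarily large forward error; see Remark~\ref{forward}.

The same difficulty arises for a linear system $Ax=v$, where it is resolved by the theorem of Rigal and Gaches \cite{RG}. The quantity $\norm{v-Ay}/\norm{y}$, which is exactly $\rho$ when $f(z)=1/z$ and $y=f_m$, equals the norm of the smallest $\Delta$ with $(A+\Delta)y=v$. A small residual thus has a precise meaning whatever the spectrum is. The corresponding quantity for a matrix function is the \emph{backward error}
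\begin{equation}\label{eta}
\eta(y)=\inf\{\norm{\Delta}:\ \Delta\in\mathbb{C}^{N\times N},\ f(A+\Delta)v=y\}.
\end{equation}
For scaled Taylor and Leja approximations to the exponential, it is bounded in \cite{AH,Leja} by a perturbation that commutes with $A$; this requires substeps of limited norm. For Krylov approximations, the residual of the underlying differential equation is a backward error in the sense of a time-dependent forcing term \cite{DGK,BGH}. For (\ref{eta}) itself, the only bound we are aware of is the trivial one, $\eta(f_m)\le\beta_m$, which in general does not decrease as $f_m$ converges.

In this paper we prove, for every Hermitian $A$ and for the exponential and all $\varphi$-functions with step size $\tau$, that
\begin{equation}\label{main}
\eta(f_m)\le\frac{\rho}{1-\tau\rho}\qquad\text{whenever }\tau\rho\le\frac14
\end{equation}
(Theorem~\ref{upper}). For the exponential we also prove a lower bound (Theorem~\ref{lower}). It shows that the worst backward error compatible with the Lanczos coefficients lies between $\rho$ and $\rho/(1-\tau\rho)$, and it gives conditions under which $\eta(f_m)/\rho\to1$ for individual problems. The perturbation in (\ref{main}) has rank one. For the exponential it can be replaced by a Hermitian one, at the price of a computable factor and a stronger smallness condition (Theorem~\ref{herm}).

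Under another computable smallness condition, the bound survives the loss of orthogonality in floating-point arithmetic, with an additional term of the order of the rounding errors in the recurrence (Theorem~\ref{fp}). Here the final product $V_mf(T_m)e_1$ is assumed to be evaluated exactly. The finite precision results in \cite{DGK,MMS} bound the forward error, and the backward analyses in \cite{Greenbaum,Chen} reproduce $T_m$ from a larger matrix. Our result reproduces the output vector from a matrix of order $N$ close to $A$.

Section~\ref{sec:2} contains an error formula and a monotonicity property of the Lanczos process. In Section~\ref{sec:3} we construct the perturbation by a fixed point argument, and in Section~\ref{sec:4} we derive the upper, lower and Hermitian bounds. Section~\ref{sec:5} treats rounding errors and trigonometric functions, and Section~\ref{sec:6} concludes.

Throughout, $A$ is Hermitian and $f$ is entire. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $e_j$ for a coordinate vector. The index $m$ is dropped from $V_m$ and $T_m$. The off-diagonal entries $\beta_1,\ldots,\beta_{m-1}$ of $T$ and the coefficient $\beta_m$ are positive, and $\theta_1<\cdots<\theta_m$ are the eigenvalues of $T$.

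\section{Krylov subspace approximations to $f(A)v$}\label{sec:2}

\subsection{The error for a perturbed matrix}

We consider decompositions
\begin{equation}\label{dec}
AW=WK+\sum_{j=1}^Ju_jk_j^T,\qquad Wb=v,
\end{equation}
with $K$ square, and the approximation $\hat f=Wf(K)b$. Nothing is assumed about the rank or the orthogonality of $W$. The case $J=1$ includes (\ref{lanczos}) and the Krylov-like decompositions produced by restarting and deflation \cite{EEG}. Further terms will account for rounding errors.

Let $f[z,\zeta]$ be the first divided difference of $f$, and define the entire vector function
\begin{equation}\label{phi}
\phi(z)=f[z,K]b,\qquad\text{so that}\qquad (K-zI)\phi(z)=f(K)b-f(z)b .
\end{equation}
The following lemma is the usual divided difference formula for the error, written for $A+\Delta$ in place of $A$.

\begin{lem}\label{identity}
For every $\Delta$ and $B=A+\Delta$,
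\begin{equation}\label{err}
f(B)v-\hat f=\sum_{l=1}^N(e_l^TW\phi)(B)\,\Delta e_l+\sum_{j=1}^J(k_j^T\phi)(B)\,u_j .
\end{equation}
\end{lem}

\begin{proof}
Put $R=BW-WK=\Delta W+\sum_ju_jk_j^T$. For $f(z)=z^n$ we have $\phi(z)=\sum_{i<n}z^iK^{n-1-i}b$ and $B^nv-WK^nb=\sum_{i<n}B^iRK^{n-1-i}b$, which is (\ref{err}). Summing the power series of $f$ gives the general case.
\end{proof}

\subsection{A class of functions and a monotonicity property}

\begin{defn}
The class $\mathcal L_\tau$ consists of the functions $f(z)=\int e^{-tz}\,d\nu(t)$, where $\nu$ is either the unit mass at $\tau$ or a nonzero measure on $[0,\tau]$ with a log-concave density.
\end{defn}

This class contains $e^{-\tau z}$ and, for every $n\ge1$,
$$
\varphi_n(-\tau z)=\int_0^1e^{-s\tau z}\frac{(1-s)^{n-1}}{(n-1)!}\,ds .
$$
For $f\in\mathcal L_\tau$ put
\begin{equation}\label{p}
c(t)=e^{-tK}b,\qquad p(s)=\int_{[s,\tau]}c(t-s)\,d\nu(t).
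\end{equation}
The divided difference of $e^{-tz}$ is $-\int_0^te^{-sz}e^{-(t-s)\zeta}ds$. Therefore
\begin{equation}\label{laplace}
p(0)=f(K)b,\qquad \phi(z)=-\int_0^\tau e^{-sz}p(s)\,ds .
\end{equation}

The next lemma involves only $T$ and $\beta_m$. The positivity of $\delta$ is known \cite{Druskin,JAK}; our main bound rests on part (iii).

\begin{lem}\label{mono}
Let $K=T$, $b=e_1$ and $\delta(t)=(-1)^{m-1}\beta_me_m^Tc(t)$.
\begin{enumerate}
\item[(i)] The function $e^{\theta_1t}\delta(t)$ is nonnegative and nondecreasing for $t\ge0$.
\item[(ii)] For $\lambda\le\theta_1$, the function $e^{\lambda t}\delta(t)/t^{m-1}$ is nonincreasing for $t>0$.
\item[(iii)] For $f\in\mathcal L_\tau$ and $0\le s\le\tau$,
\begin{equation}\label{key}
\beta_m\abs{e_m^Tp(s)}\le\rho\,\frac{p(0)^Tp(s)}{\norm{p(0)}} .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
By Cramer's rule, the Laplace transform of $\delta$ is $\prod_j\beta_j/\prod_j(z+\theta_j)$. Hence $e^{\lambda t}\delta(t)$ is a positive multiple of the convolution of the $m$ functions $e^{-(\theta_j-\lambda)t}$. For $\lambda=\theta_1$ one of them is the constant $1$, so the convolution is constant (if $m=1$) or the primitive of a nonnegative function. This gives (i). The convolution also equals $t^{m-1}$ times the integral of $\exp(-t\sum_js_j(\theta_j-\lambda))$ over the standard simplex, which gives (ii).

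For (iii), let
$$
\kappa(t)=\frac{p(0)^Tc(t)}{\norm{p(0)}}=\frac{e_1^Tf(T)e^{-tT}e_1}{\norm{p(0)}}.
$$
Since $f>0$ on $\mathbb R$, this is a combination of the $e^{-\theta_jt}$ with positive coefficients. Thus $e^{\theta_1t}\kappa(t)$ is positive and nonincreasing, and $Q=\delta/\kappa$ is nondecreasing by (i). Put
$$
a_1(s)=\int_{[s,\tau]}\delta(t-s)\,d\nu(t),\qquad a_2(s)=\int_{[s,\tau]}\kappa(t-s)\,d\nu(t).
$$
Then $a_1(0)/a_2(0)=\rho$, and (\ref{key}) says that $a_1(s)a_2(0)\le a_1(0)a_2(s)$. For the unit mass this is $Q(\tau-s)\le Q(\tau)$. If $\nu$ has a density, also denoted by $\nu$ and extended by zero, then $a_1(0)a_2(s)-a_1(s)a_2(0)$ equals
$$
\iint_{t>t'>0}\kappa(t)\kappa(t')\big(Q(t)-Q(t')\big)\big(\nu(t)\nu(t'+s)-\nu(t+s)\nu(t')\big)\,dt\,dt'.
$$
The points $t$ and $t'+s$ lie between $t'$ and $t+s$, and the two pairs have the same sum. So the last factor is nonnegative by log-concavity.
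\end{proof}

\section{The construction of a perturbation}\label{sec:3}

We look for a matrix $\Delta$ that makes the right-hand side of (\ref{err}) vanish. The equation is nonlinear in $\Delta$, and $e^{-\tau A}$ may be very large on eigenvectors that the Lanczos process has not detected. The following theorem avoids any estimate of $f(A)$: it involves only quotients formed from $\phi$. Let $S_h=\{z:\abs{\im z}\le h\}$.

\begin{theorem}\label{fixed}
Let (\ref{dec}) hold and let $h>0$. For $1\le j\le J$, let $G_j(z)\in\mathbb{C}^{1\times N}$ be analytic near $S_h$ and bounded on $S_h$, and suppose that
\begin{equation}\label{bezout}
G_j(z)W\phi(z)=k_j^T\phi(z).
\end{equation}
Put $M(\omega)=\sum_j\norm{u_j}\sup_{z\in S_\omega}\norm{G_j(z)}$. If $0\le d<h$ and
\begin{equation}\label{ball}
M(0)+\frac{M(h)\,d}{\sqrt{h(h-d)}}\le d,
\end{equation}
then $f(A+\Delta)v=\hat f$ for some $\Delta$ with $\norm{\Delta}_F\le d$.

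If all $G_j$ are scalar functions times a fixed row $w^*$, then $\Delta=qw^*$ for a vector $q$. If $A$ and the $u_j$ are real and $G_j(\bar z)=\overline{G_j(z)}$, then $\Delta$ can be taken real.
\end{theorem}

\begin{proof}
Let $\norm{\Delta}_F\le d$ and $B=A+\Delta$. The spectrum of $B$ lies in $S_d$, so we can define
$$
X_j(B)=\frac1{2\pi i}\oint(zI-B)^{-1}u_jG_j(z)\,dz,\qquad \Phi(\Delta)=-\sum_jX_j(B).
$$
The $l$th column of $X_j(B)$ is $(G_je_l)(B)u_j$. If $\Delta=\Phi(\Delta)$, the first sum in (\ref{err}) therefore equals $-\sum_j(G_jW\phi)(B)u_j$, and (\ref{bezout}) gives $f(B)v=\hat f$. Since $\Phi$ is continuous, by Brouwer's theorem it is enough to show that $\norm{\Phi(\Delta)}_F\le d$.

If $P_i$ are the spectral projectors of $A$, with eigenvalues $\lambda_i$, then
$$
\norm{X_j(A)}_F^2=\sum_i\norm{P_iu_j}^2\norm{G_j(\lambda_i)}^2 .
$$
Hence $\sum_j\norm{X_j(A)}_F\le M(0)$. By the resolvent identity,
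\begin{equation}\label{diff}
X_j(B)-X_j(A)=\frac1{2\pi i}\int(zI-B)^{-1}\Delta(zI-A)^{-1}u_jG_j(z)\,dz .
\end{equation}
The integrand is $O(\abs{z}^{-2})$, so we may integrate over the two lines $\im z=\pm h$.

On these lines we use a mean square estimate of the resolvent, as in Kato \cite{Kato}. We have $\norm{e^{itB}}\le e^{d\abs{t}}$ for real $t$, and the resolvent is the Laplace transform of this group. Plancherel's theorem gives, for every vector $q$,
$$
\int_{\mathbb R}\norm{((x\pm ih)I-B)^{-1}q}^2dx\le2\pi\int_0^\infty e^{-2(h-d)t}dt\,\norm{q}^2=\frac{\pi\norm{q}^2}{h-d}.
$$
The same holds for $B^*$, and for $A$ with $d$ replaced by $0$.

Now let $\norm{Y}_F=1$. The Frobenius inner product of $Y$ with the integrand of (\ref{diff}) has modulus at most
$$
\norm{(\bar zI-B^*)^{-1}Y}_F\;d\;\norm{(zI-A)^{-1}u_j}\,\norm{G_j(z)} .
$$
The Cauchy--Schwarz inequality on each of the two lines yields
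$$
\sum_j\norm{X_j(B)-X_j(A)}_F\le\frac{2}{2\pi}\,M(h)\,d\,\frac{\pi}{\sqrt{h(h-d)}} .
$$
By (\ref{ball}), $\norm{\Phi(\Delta)}_F\le d$, as required.

In the first special case every value of $\Phi$ has the form $qw^*$. In the second, $\Phi$ maps real matrices to real matrices, and we apply Brouwer's theorem to the real ball.
\end{proof}

\section{Bounds for $\eta(f_m)$}\label{sec:4}

\subsection{An upper bound for $\eta(f_m)$}

We first state a bound for Krylov-like approximations.

\begin{theorem}\label{like}
Let $f\in\mathcal L_\tau$ and let $AW=WK+uk^T$, with $\norm{u}=1$ and $Wb=v$. Let $w$ be a unit vector for which $w^*Wp(s)$ is nonnegative on $[0,\tau]$ and has a positive integral. Suppose that
\begin{equation}\label{dom}
\abs{k^Tp(s)}\le\rho_w\,w^*Wp(s)\quad(0\le s\le\tau),\qquad \tau\rho_w\le\tfrac14 .
\end{equation}
Then $f(A+qw^*)v=\hat f$ for some $q$ with $\norm{q}\le\rho_w/(1-\tau\rho_w)$.
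\end{theorem}

\begin{proof}
Take $G=\psi w^*$, where $\psi=k^T\phi/(w^*W\phi)$. Let $z=x+i\omega$ with $\tau\abs{\omega}<\pi$. For every integrable $a\ge0$,
\begin{equation}\label{cos}
\abs{\int_0^\tau e^{-sz}a(s)\,ds}\ge\cos\frac{\tau\omega}2\int_0^\tau e^{-sx}a(s)\,ds ,
\end{equation}
as is seen by multiplying the integral by $e^{i\tau\omega/2}$ and taking the real part. By (\ref{laplace}) and (\ref{dom}), $\psi$ is analytic in this strip and $\abs{\psi(z)}\le\rho_w/\cos(\tau\omega/2)$.

Choose $h=1.9/\tau$ and $d=\rho_w/(1-\tau\rho_w)$, so that $\tau d\le1/3$. Since
$$
\cos(0.95)\sqrt{1.9\,(1.9-1/3)}>1,
$$
the left-hand side of (\ref{ball}) is at most $\rho_w(1+\tau d)=d$. Theorem~\ref{fixed} applies.
\end{proof}

Condition (\ref{dom}) involves only $K$, $k$, $b$ and the row $w^*W$. In a restarted method this row can be accumulated, for instance with $w=v$, before the basis vectors are discarded. For the Lanczos approximation nothing has to be checked beyond the size of $\rho$, and we obtain our main result.

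\begin{theorem}\label{upper}
Let $A$ be any Hermitian matrix, let $f\in\mathcal L_\tau$, and let $\rho$ be given by (\ref{rho}). If $\tau\rho\le1/4$, there is a vector $q$ such that
$$
f_m=f(A+\Delta)v,\qquad \Delta=\frac{qf_m^*}{\norm{f_m}},\qquad \norm{\Delta}\le\frac{\rho}{1-\tau\rho}.
$$
If $A$ and $v$ are real, then $\Delta$ can be taken real.
\end{theorem}

\begin{proof}
Let $w=f_m/\norm{f_m}=Vp(0)/\norm{p(0)}$. Then $w^*Vp(s)=p(0)^Tp(s)/\norm{p(0)}$, which is nonnegative, and positive for small $s$. By Lemma~\ref{mono}(iii), condition (\ref{dom}) holds with $\rho_w=\rho$. For real data, $G(\bar z)=\overline{G(z)}$ in the proof of Theorem~\ref{like}.
\end{proof}

Thus, stopping when $\rho\le\min\{\mathrm{tol}\cdot\norm{T},\,1/(4\tau)\}$ guarantees that $f_m$ is the exact result for a matrix within relative distance $\frac43\,\mathrm{tol}$ of $A$.

\subsection{A lower bound for $\eta(f_m)$}

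In the rest of this section $f(z)=e^{-\tau z}$. We put $y(t)=Vc(t)$ and $u=(-1)^{m-1}v_{m+1}$. Then $y(\tau)=f_m$, $\delta(\tau)=\xi_1$, and (\ref{lanczos}) gives
\begin{equation}\label{ode}
y'(t)=-Ay(t)+\delta(t)u,\qquad y(0)=v .
\end{equation}
A real shift of $A$ changes neither $\rho$ nor $\eta(f_m)$. Replacing $(A,\tau)$ by $(\tau A,1)$ multiplies both by $\tau$.

\begin{theorem}\label{lower}
Let $f(z)=e^{-\tau z}$, $\tau\rho\le1/4$ and $\Theta\ge m/\tau$. Let $P$ be the spectral projector of $A$ for the interval $[\lambda_{\min}(A)+\Theta,\infty)$, and let $\chi_A=\norm{e^{-\tau A}}/\norm{f_m}$. Then
$$
\eta(f_m)\ge\rho\,\norm{Pv_{m+1}}\,\frac{\tau\Theta-m}{\tau\Theta+11\chi_A}.
$$
\end{theorem}

\begin{proof}
We may assume that $\tau=1$ and $\lambda_{\min}(A)=0$, so that $\chi_A=1/\norm{f_m}$. By Theorem~\ref{upper}, it suffices to consider perturbations with $e^{-(A+\Delta)}v=f_m$ and $d=\norm{\Delta}\le1/3$. Let $\tilde y(t)=e^{-t(A+\Delta)}v$. The difference $y-\tilde y$ vanishes at $t=0$ and $t=1$, so (\ref{ode}) implies
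$$
\int_0^1e^{-sA}\big(\delta(1-s)u+\Delta\tilde y(1-s)\big)\,ds=0 .
$$
Let $C=A(I-e^{-A})^{-1}$ on the range of $P$ and $C=0$ on its kernel. Then $C\int_0^1e^{-sA}ds=P$, and therefore
\begin{equation}\label{split}
\norm{C\int_0^1e^{-sA}\delta(1-s)\,ds\,u}\le d\norm{f_m}+d\int_0^1\norm{Ce^{-sA}}\,\norm{\tilde y(1-s)-\tilde y(1)}\,ds .
\end{equation}

By Lemma~\ref{mono}(ii), $\delta(1-s)\ge\xi_1(1-s)^{m-1}\ge\xi_1(1-ms)$. For $x\ge\Theta$, the function $xe^{-sx}/(1-e^{-x})$ is a probability density on $[0,1]$ with mean at most $1/\Theta$. So the left-hand side of (\ref{split}) is at least $\xi_1(1-m/\Theta)\norm{Pu}$.

For $\operatorname{Re}\zeta\ge0$ we have $\norm{e^{-\zeta(A+\Delta)}}\le e^{\abs{\zeta}d}$. Cauchy's estimate on the circle $\abs{\zeta-t}=t$ gives $\norm{\tilde y'(t)}\le e^{2/3}/t<2/t$ for $0<t\le1$. Using this for $s\le1/2$, and $\norm{\tilde y}\le e^{1/3}$ for $s>1/2$, we get $\norm{\tilde y(1-s)-\tilde y(1)}\le6s$. Since $\Theta\ge1$,
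$$
\int_0^1s\norm{Ce^{-sA}}\,ds\le\frac1{1-e^{-1}}\int_0^\infty s\,\sup_{x\ge\Theta}xe^{-sx}\,ds=\frac{3}{(e-1)\Theta}.
$$
As $18/(e-1)<11$, the right-hand side of (\ref{split}) is at most $d(\norm{f_m}+11/\Theta)$. The result follows.
\end{proof}

\begin{cor}\label{sharp}
Let $f(z)=e^{-\tau z}$, and fix $T$ and $\beta_m$ with $\tau\rho\le1/4$. The supremum of $\eta(f_m)$ over all Hermitian problems with these Lanczos coefficients lies in $[\rho,\,\rho/(1-\tau\rho)]$.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{upper}. For the lower bound take $v=e_1$ and
\begin{equation}\label{Aalpha}
A_\alpha=\begin{pmatrix}T&\beta_me_m\\ \beta_me_m^T&\alpha\end{pmatrix}.
\end{equation}
Fix $\Theta$ and let $\alpha\to+\infty$. Then $\lambda_{\min}(A_\alpha)\to\theta_1$, $\chi_A$ tends to a finite limit independent of $\Theta$, and $\norm{Pv_{m+1}}\to1$. Now apply Theorem~\ref{lower} and let $\Theta\to\infty$.
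\end{proof}

\begin{rem}
More generally, $\eta(f_m)/\rho\to1$ along any sequence of problems for which $\tau\rho\to0$ and $\Theta$ can be chosen so that $(m+\chi_A)/(\tau\Theta)\to0$ and $\norm{Pv_{m+1}}\to1$. These conditions describe a stiff problem whose next Lanczos vector consists mainly of rapidly decaying modes.
\end{rem}

\begin{rem}\label{forward}
From (\ref{ode}) and Lemma~\ref{mono}(i), with $\lambda=\lambda_{\min}(A)$,
$$
\norm{e^{-\tau A}v-f_m}\le\int_0^\tau e^{-s\lambda}\delta(\tau-s)\,ds\le\varphi_1\big(\tau(\theta_1-\lambda)\big)\,\tau\xi_1 .
$$
The factor $\gamma_1$ of \cite{JiaLv} can thus be replaced by one that does not involve $\lambda_{\max}(A)$. The dependence on $\lambda$ cannot be removed. As $\alpha\to-\infty$ in (\ref{Aalpha}), the component of $v$ along the lowest eigenvector is of order $\abs{\alpha}^{-m}$, so the forward error tends to infinity. The bound of Theorem~\ref{upper} is the same for all $\alpha$.
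\end{rem}

\subsection{Hermitian perturbations}

We now require $\Delta$ to be Hermitian. The bound involves
$$
\sigma=e^{\tau\theta_1}e_1^Te^{-\tau T}e_1\in(0,1],
$$
which is the Lanczos approximation to $v^*e^{-\tau A}v/\norm{e^{-\tau A}}$. We use perturbations $qv^*+vq^*$, the form that arises in projections with respect to the von Neumann divergence; cf.\ \cite{DT}.

\begin{theorem}\label{herm}
Let $f(z)=e^{-\tau z}$ and $\tau\rho\le\sigma^{9/2}/150$. Then there is a Hermitian matrix $\Delta=qv^*+vq^*$ with
$$
f_m=e^{-\tau(A+\Delta)}v,\qquad \norm{\Delta}\le13\,\sigma^{-5/2}\rho .
$$
\end{theorem}

\begin{proof}
Restrict $A$ to the smallest invariant subspace containing $v$ and use its Lanczos basis. We may then assume that $A$ is real and tridiagonal and that $v=e_1$, and we look for a real $q$. We also normalize so that $\tau=1$ and $\theta_1=0$. On $[0,1]$ we then have
$$
\norm{y(t)}\le1,\qquad \sigma\le v^Ty(t),\qquad 0\le\delta(t)\le\xi_1,
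$$
and moreover $v^Ty(1)=\sigma$ and $\norm{y(1)}^2\le\sigma$. Put $\mu=\xi_1/\sigma$, so that $0<\mu\le\sigma^{-1/2}\rho\le\sigma^4/150$.

We first prove an a priori estimate for a solution $\Delta$:
\begin{equation}\label{apriori}
\norm{\Delta}\le13\mu/\sigma^2\quad\Longrightarrow\quad\norm{\Delta}\le\tfrac{38}{3}\mu/\sigma^2 .
\end{equation}
Let $B=A+\Delta$ have orthonormal eigenvectors $\ell_i$ with eigenvalues $x_i$, and let $\tilde y(t)=e^{-tB}v$. By (\ref{ode}), $g=y-\tilde y$ satisfies
$$
g'=-Bg+r,\qquad r=\delta u+\Delta y,\qquad g(0)=g(1)=0 .
$$
We have $\norm{r}\le\xi_1+\norm{\Delta}\le14\mu/\sigma^2\le\frac3{32}\sigma^2$. Integrate the components with $x_i\ge0$ forward from $0$ and the others backward from $1$. This gives $\norm{g(t)}\le\frac3{32}\sigma^2$ on $[0,1]$.

Write $\langle a\rangle_i$ for the mean of a function $a(t)$ on $[0,1]$ with respect to the weight $e^{-(1-t)x_i}$. The boundary conditions on $g$ imply $\langle\ell_i^Tr\rangle_i=0$, that is,
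$$
\langle\delta\rangle_i\,\ell_i^Tu+\langle v^Ty\rangle_i\,\ell_i^Tq+\langle q^Ty\rangle_i\,\ell_i^Tv=0 .
$$
Define $\kappa_i=\langle q^Ty\rangle_i/\langle v^Ty\rangle_i$, $\kappa=\max_i\abs{\kappa_i}$ and $D=\sum_i\kappa_i\ell_i\ell_i^T$. Then
\begin{equation}\label{q}
q=q_0-Dv,\qquad \norm{q_0}\le\mu .
\end{equation}
Substituting this into the definition of $\kappa_i$ gives $\langle v^T(\kappa_iI+D)y\rangle_i=\langle q_0^Ty\rangle_i$. Replacing $y$ by $\tilde y$ on the left, we obtain
\begin{equation}\label{rows}
\Big|\sum_jp_{ij}(\kappa_i+\kappa_j)\Big|\le\epsilon:=\mu+\tfrac3{16}\sigma^2\kappa,\qquad p_{ij}=(\ell_j^Tv)^2\langle e^{-tx_j}\rangle_i .
\end{equation}

The function $v^T\tilde y(t)$ is convex with end values $1$ and $\sigma$, so $\sum_jp_{ij}\le1$. Also $p_{ij}\ge\omega_j:=(\ell_j^Tv)^2\min\{1,e^{-x_j}\}$. From $\min\{1,X\}\ge X-X^2/4$ and $\tilde y(1)=y(1)$ we get
$$
1\ge\omega:=\sum_j\omega_j\ge\sigma-\tfrac14\norm{y(1)}^2\ge\tfrac34\sigma .
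$$

Since (\ref{rows}) is unchanged when all $\kappa_i$ change sign, we may suppose that $\max_i\kappa_i=\kappa$. Let $\min_i\kappa_i=-\kappa'$. In the row of (\ref{rows}) with $\kappa_i=\kappa$ all terms are nonnegative, so
$$
\sum_j\omega_j(\kappa+\kappa_j)\le\epsilon,\qquad\text{and hence}\qquad 0\le\kappa-\kappa'\le\epsilon/\omega .
$$
The row with $\kappa_i=-\kappa'$ gives
$$
\sum_j\omega_j(\kappa-\kappa_j)\le\sum_jp_{ij}(\kappa-\kappa_j)\le\epsilon+(\kappa-\kappa')\le\epsilon+\epsilon/\omega .
$$
Adding the two estimates yields $2\omega\kappa\le3\epsilon/\omega$. Thus
$$
\kappa\le\frac{8\epsilon}{3\sigma^2}=\frac{8\mu}{3\sigma^2}+\frac\kappa2,
$$
so $\kappa\le\frac{16}{3}\mu/\sigma^2$. By (\ref{q}), $\norm{\Delta}\le2(\mu+\kappa)\le\frac{38}3\mu/\sigma^2$, which proves (\ref{apriori}).

To obtain a solution, replace the two entries $\beta_m$ of $A$ by $\gamma\beta_m$, with $0\le\gamma\le1$. This leaves $y$ and $\sigma$ unchanged and multiplies $\delta$ by $\gamma$, so (\ref{apriori}) holds with the same $\mu$. Let $I_0$ be the set of $\gamma$ for which there is a solution with $\norm{\Delta}\le13\mu/\sigma^2$. It contains $0$, with $q=0$. It is closed, because $\norm{q}\le\norm{\Delta v}\le\norm{\Delta}$.

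Let $L$ be the derivative of the map $q\mapsto e^{-(A+qv^T+vq^T)}v$. For real $\dot q\ne0$ and $\dot\Delta=\dot qv^T+v\dot q^T$,
$$
\dot q^TL\dot q=-\frac12\sum_{i,j}(\ell_i^T\dot\Delta\ell_j)^2\int_0^1e^{-sx_i-(1-s)x_j}ds<0 .
$$
So $L$ is nonsingular. The implicit function theorem and (\ref{apriori}) show that $I_0$ is open in $[0,1]$. Hence $1\in I_0$, and $13\mu/\sigma^2\le13\sigma^{-5/2}\rho$ completes the proof.
\end{proof}

\section{Some further applications}\label{sec:5}

\subsection{The case of floating-point arithmetic}

Let $A$ be real symmetric. In this subsection $V=[v_1,\ldots,v_m]$, $v_{m+1}$, $T$ and $\beta_j$ denote computed quantities. We assume that, for some $\varepsilon\ge0$,
\begin{equation}\label{paige}
\begin{gathered}
AV=VT+\beta_mv_{m+1}e_m^T+F,\qquad \norm{Fe_j}\le\varepsilon\norm{A},\\
\abs{v_i^Tv_i-1}\le\varepsilon,\qquad \beta_j\abs{v_j^Tv_{j+1}}\le\varepsilon\norm{A},\qquad 0<\beta_j\le2\norm{A},
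\end{gathered}
\end{equation}
for $j\le m$ and $i\le m+1$. Paige \cite{Paige} established such bounds for the Lanczos process without reorthogonalization. There $\varepsilon$ is a small multiple of $N+n_A\norm{\,\abs{A}\,}/\norm{A}$ times the unit roundoff, $n_A$ is the maximal number of nonzeros in a row, and $m\varepsilon$ is assumed small. The matrix $V$ may be far from orthonormal.

Define $\rho$ by (\ref{rho}), and let $\rho_e$ be its value for $f(z)=e^{-\tau z}$. Put
$$
\chi=\frac{e^{-\tau\theta_1}}{\norm{e^{-\tau T}e_1}}\ge1,\qquad
\vartheta=\chi^2\varepsilon\,(1+14m\tau\norm{A})+3\sqrt m\,\chi\tau\rho_e .
$$

\begin{theorem}\label{fp}
Assume (\ref{paige}), $f\in\mathcal L_\tau$ and $\vartheta\le1/10$. Then there is a real matrix $\Delta$ with
$$
Vf(T)e_1=f(A+\Delta)v_1,\qquad \norm{\Delta}_F\le(1+4\vartheta)\big(\rho+m\varepsilon\norm{A}\big).
$$
\end{theorem}

\begin{proof}
Write $\Gamma=V^TV=U^T+D+U$, with $D$ diagonal and $U$ strictly upper triangular, and let $g=V^Tv_{m+1}$. We start from a commutator relation due to Paige. The symmetry of $V^TAV$ gives
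$$
T\Gamma-\Gamma T=\beta_m(ge_m^T-e_mg^T)+V^TF-F^TV .
$$
The matrix $E=TU-UT-\beta_mge_m^T$ is upper triangular. Its strictly upper part is that of $V^TF-F^TV-(TD-DT)$. Its diagonal entries are $\beta_{j-1}v_{j-1}^Tv_j-\beta_jv_j^Tv_{j+1}$, the first term being absent for $j=1$. Since $\varepsilon\le\vartheta\le1/10$, (\ref{paige}) bounds every entry of $E$ by $7\varepsilon\norm{A}$. Hence $\norm{E}\le7m\varepsilon\norm{A}$, and also $\norm{g}\le1.1\sqrt m$.

Next we show that $V$ nearly preserves inner products along the curve $c(t)=e^{-tT}e_1$:
\begin{equation}\label{gram}
\abs{c(t)^T(\Gamma-I)c(t')}\le\vartheta\,c(t)^Tc(t'),\qquad 0\le t,t'\le\tau .
\end{equation}
A shift of $T$ affects neither $E$ nor the validity of (\ref{gram}), so for this step let $\theta_1=0$. Then $\norm{c(t)}\le1$ and $c(t)^Tc(t')\ge\chi^{-2}$. Lemma~\ref{mono}(i) gives $\beta_m\abs{e_m^Tc(t)}\le\rho_e/\chi$. Since $Ue_1=0$ and
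$$
(Uc)'=-T(Uc)+\beta_m(e_m^Tc)\,g+Ec,
$$
we obtain $\norm{Uc(t)}\le\tau(1.1\sqrt m\,\rho_e/\chi+7m\varepsilon\norm{A})$. Together with $\norm{D-I}\le\varepsilon$, this proves (\ref{gram}).

By (\ref{p}), inequality (\ref{gram}) also holds for $p(s)$ and $p(s')$ in place of $c(t)$ and $c(t')$. Let $z=x+i\omega$ with $\tau\abs{\omega}<\pi/2$. Writing inner products as double integrals by (\ref{laplace}), and arguing as in (\ref{cos}), we find
\begin{gather*}
\norm{\phi(z)}\le\norm{\phi(x)},\qquad \norm{V\phi(z)}^2\le(1+\vartheta)\norm{\phi(x)}^2,\\
\abs{\phi(z)^T\Gamma\phi(z)}\ge(1-\vartheta)\cos(\tau\omega)\norm{\phi(x)}^2 .
\end{gather*}

We regard (\ref{paige}) as a decomposition (\ref{dec}) with $u_j=Fe_j$ and $k_j=e_j$ for $j\le m$, and with $u_{m+1}=v_{m+1}$ and $k_{m+1}=\beta_me_m$. The functions
$$
G_j=\frac{e_j^T\phi}{\phi^T\Gamma\phi}\,(V\phi)^T\quad(j\le m),\qquad
G_{m+1}=\frac{\beta_me_m^T\phi}{p(0)^T\Gamma\phi}\,(Vp(0))^T
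$$
satisfy (\ref{bezout}). The estimates above give
$$
\norm{G_j(z)}\le\frac{\sqrt{1+\vartheta}}{(1-\vartheta)\cos\tau\omega}\qquad(j\le m).
$$
By (\ref{key}), (\ref{cos}) and (\ref{gram}), $\norm{G_{m+1}(z)}$ is at most $\rho$ times the same quantity. Hence
$$
M(\omega)\le\frac{\mu}{\cos\tau\omega},\qquad \mu=\frac{1+\vartheta}{1-\vartheta}\big(\rho+m\varepsilon\norm{A}\big).
$$

Inequality (\ref{key}) for the exponential reads $\delta(t)\le\rho_e\,c(\tau)^Tc(t)/\norm{c(\tau)}$. Integrating it with respect to $\nu$ shows that $\rho\le\rho_e$. Therefore $\tau(\rho+m\varepsilon\norm{A})\le\vartheta/3$ and $\tau\mu\le\vartheta/2$.

Take $h=1/\tau$ and $d=\mu/(1-2\tau\mu)$. Then $\tau d\le1/18$ and $\cos(1)\sqrt{1-\tau d}>1/2$, so the left-hand side of (\ref{ball}) is at most $\mu(1+2\tau d)=d$. Theorem~\ref{fixed} gives a real $\Delta$ with $\norm{\Delta}_F\le d$. Finally, $d\le\mu/(1-\vartheta)$, and $(1+\vartheta)/(1-\vartheta)^2\le1+4\vartheta$ for $\vartheta\le1/10$.
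\end{proof}

\begin{rem}
The decrease of $\rho_e$ does not depend on orthogonality either; cf.\ \cite{DGK}. Since $e_m^TT^ne_1=0$ for $n\le m-2$, the number $\rho_e$ is at most $\beta_m\chi$ times the error of best uniform approximation of $e^{-\tau x}$ on $[0,\theta_m-\theta_1]$ by polynomials of degree $m-2$. If $\rho\le m\varepsilon\norm{A}$ is reached with $\vartheta\le1/10$, the backward error is at most $3m\varepsilon\norm{A}$. The quantity $\chi$ enters the hypothesis but not this bound. Rounding errors in forming $f(T)e_1$ and multiplying it by $V$ are not covered.
\end{rem}

\subsection{Applications to other matrix functions}

We return to exact arithmetic. Theorem~\ref{upper} fails for the cosine and for non-Hermitian matrices, because $\xi_1$ can vanish while $f_m$ is inexact. For an example take $m=2$, $v=e_1$ and $\tau=\pi$, and let $A$ be tridiagonal of order $3$ with zero diagonal and unit subdiagonal. Use $\cos(\tau z)$ with $A$ symmetric, or $e^{-\tau z}$ with $A$ skew-symmetric. In both cases $f_m=-v$ and $\xi_1=0$. But $f(A)v\ne-v$, since $f(0)=1$ and the null vector of $A$ is not orthogonal to $v$.

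For trigonometric functions of a Hermitian matrix, a backward error bound is obtained instead from the first term of the error expansion of \cite{JiaLv}. For the node $z_0$, this term has norm $\xi_2(z_0)=\beta_m\abs{e_m^T\phi(z_0)}$. We let the node range over $\mathbb R$.

\begin{theorem}\label{trig}
Let $f$ be of exponential type at most $\tau$ and bounded on $\mathbb R$, for example $\cos(\tau z)$, $\sin(\tau z)$ or $e^{-i\tau z}$. Suppose that $a\in\mathbb{C}^m$ satisfies $a^*e_1=0$ and $a^*f(T)e_1=1$. Then
$$
\mu=\sup_{x\in\mathbb R}\xi_2(x)\norm{(T-xI)a}
$$
is finite, and $\eta(f_m)\le\mu/(1-3\tau\mu)$ whenever $\tau\mu\le1/9$.
\end{theorem}

\begin{proof}
By (\ref{phi}), $a^*(T-zI)\phi(z)=1$. Hence
$$
G(z)=\beta_m(e_m^T\phi(z))\,a^*(T-zI)V^*
$$
satisfies (\ref{bezout}). This function is entire of exponential type at most $\tau$. It is bounded on $\mathbb R$ because $\phi(x)=O(1/\abs{x})$, and the supremum of its norm there is $\mu$. The Phragm\'en--Lindel\"of theorem \cite[Theorem 6.2.4]{Boas}, applied to $G(z)q$ for unit vectors $q$, gives $\norm{G(z)}\le\mu e^{\tau\abs{\im z}}$.

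Take $h=1/\tau$ and $d=\mu/(1-3\tau\mu)$. Then $\tau d\le1/6$ and $e/\sqrt{1-\tau d}<3$. So (\ref{ball}) holds, and Theorem~\ref{fixed} applies.
\end{proof}

Such a vector $a$ exists unless $f(T)e_1$ is a multiple of $e_1$.

\section{Conclusion}\label{sec:6}

For the exponential and the $\varphi$-functions of a Hermitian matrix, we have shown that the relative generalized residual $\rho$ bounds the backward error of the Lanczos approximation up to the factor $1/(1-\tau\rho)$, once $\tau\rho\le1/4$. For the exponential this determines, within the same factor, the best bound that the Lanczos coefficients allow. The criterion of Saad, in the relative form used by Jia and Lv, therefore has the same kind of justification as the residual of a linear system, and it needs no spectral information. Under stronger computable conditions, we have obtained a Hermitian perturbation for the exponential and a bound that allows for rounding errors in the Lanczos recurrence.

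Two questions remain open. We do not know whether $\eta(f_m)\le\rho$ holds without any restriction on $\tau\rho$. Nor do we know whether the factor $13\sigma^{-5/2}$ for Hermitian perturbations can be replaced by an absolute constant.

\end{document}
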